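# The Inexact Low-Rank Newton-ADI Method without Line Search Can Diverge through Stabilizing Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper establishes limits of the inexact Kleinman–Newton method with low-rank ADI solves. Given $\vartheta,\bar\eta\in(0,1)$, we construct a $4\times4$ algebraic Riccati equation and an initial matrix for which the method without line search diverges, although every iterate is stabilizing and every inner iteration reaches its tolerance. The shifts are the closed-loop eigenvalues in order of decreasing modulus, and the forcing parameters $\eta_k\le\bar\eta$ need only satisfy $\eta_0\ge\vartheta$ and $\eta_{k+1}\ge\vartheta\eta_k^{5/4}$. If they tend to zero, the Riccati residual tends to infinity. With the Armijo line search and positive semi-definite initial and trial matrices, in contrast, stability of the iterates implies convergence for every stabilizable and detectable problem. Finally, for strictly dissipative problems started at zero, the largest forcing parameter that guarantees stability and convergence has exact order $\gamma^{-2}$ with line search and $\gamma^{-4}$ without it, as the normalized output weight $\gamma$ tends to infinity.

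## 1 Introduction

We study the global behavior of the inexact Kleinman–Newton method for the continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=C^TC+A^TX+XA-XBB^TX=0, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$, and $C\in\mathbb R^{p\times n}$. Each step applies the low-rank ADI iteration to a Lyapunov equation until the norm of its residual is at most $\eta_k\|\mathcal R(X_k)\|_F$. The number $\eta_k$ is the forcing parameter.

With exact solves, the method converges from every stabilizing initial matrix [11], so the line search of Benner and Byers [1] is needed only for efficiency. With inexact solves, $\eta_k\to0$ gives local superlinear convergence [6]. Feitzinger et al. [8] obtain global convergence under semi-definiteness conditions on the Lyapunov residual, and Pang et al. [15] under sufficiently small absolute errors that tend to zero.

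Our starting point is the work of Benner, Heinkenschloss, Saak, and Weichelt [2]. They show that low-rank solvers typically violate the conditions of [8], and they add a line search. Their convergence theorem [2, Thm. 10], which is carried over to descriptor systems in [3] and used for projection methods in [14], assumes both that the step sizes are bounded away from zero and that the iterates are eventually stabilizing. They note that global convergence without line search is unproved, mention having seen failures, and leave the choice of forcing parameters to future research. We prove three results on these questions.

1. With the Armijo rule and positive semi-definite initial and trial matrices, each of the two assumptions of [2, Thm. 10] is equivalent to convergence (Theorem 3). Thus either can be dropped. For general positive semi-definite trial solutions, they cannot both be dropped (Example 4).
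2. The line search cannot be dropped, even if all iterates are stabilizing and $\eta_k$ decays as fast as $2^{-(5/4)^k}$ (Theorem 5). Our example uses the closed-loop eigenvalues as shifts and covers both forcing rules tested in [2]. Its residual is bounded below by a multiple of $1/\eta_k$. With the Armijo rule, the same example converges.
3. For strictly dissipative $A$ and $X_0=0$, we determine up to absolute constants the largest forcing parameter that guarantees stability and convergence for large output weight $\gamma$. The line search raises it from order $\gamma^{-4}$ to order $\gamma^{-2}$, and no further (Corollary 12).

The general theory of Eisenstat and Walker [7] gives convergence of backtracking methods when the derivative is invertible at a limit point. The point of the first result is that singular limit points cannot be approached through stabilizing iterates. The second result uses the familiar large Newton step from a barely stabilizing iterate [1]; we show that truncated ADI solves can recreate such an iterate indefinitely. We know of no earlier example in which this method diverges through stabilizing iterates.

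Section 2 describes the method. Sections 3, 4, and 5 prove the three results in the order above. All statements refer to exact arithmetic.

**Notation.** We use $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and the Frobenius norm $\|\cdot\|_F$. The symbols $\succeq$ and $\succ$ denote the semi-definite and definite orders on symmetric matrices. A matrix is stable if its eigenvalues have negative real parts, and $X$ is stabilizing if $A-BB^TX$ is stable.

## 2 The Inexact Kleinman–Newton-ADI Method

### 2.1 The Riccati Equation

The following assumption is in force throughout.

**Assumption 1** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.*

Then (1.1) has exactly one solution $X_*\succeq0$, and this solution is stabilizing [12]. We need a variant of a lemma of Guo and Laub [9, Lem. 2.3].

**Lemma 2** *Let $X_k\succeq0$. If $\{\mathcal R(X_k)\}$ is bounded, so is $\{X_k\}$. If $\mathcal R(X_k)\to0$, then $X_k\to X_*$.*

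**Proof.** Choose $K$ such that $F=A-BK^T$ is stable. The identity

$$\mathcal R(X)=F^TX+XF+C^TC+KK^T-(XB-K)(XB-K)^T$$

gives

$$0\preceq X_k\preceq\int_0^\infty e^{F^Tt}\big(C^TC+KK^T-\mathcal R(X_k)\big)e^{Ft}\,dt .$$

This proves boundedness. If $\mathcal R(X_k)\to0$, every limit point is a positive semi-definite solution and hence equals $X_*$. □

### 2.2 Outer Iteration and Line Search

Let $X_0\succeq0$ and $0<\eta_k\le\bar\eta<1$. Write

$$R_k=\mathcal R(X_k),\qquad K_k=X_kB,\qquad A_k=A-BK_k^T,\qquad G_k=[\,C^T\mid K_k\,].$$

Step $k$ computes a trial solution $\widetilde X_{k+1}\succeq0$ with

$$A_k^T\widetilde X_{k+1}+\widetilde X_{k+1}A_k+G_kG_k^T=L_{k+1},\qquad \|L_{k+1}\|_F\le\eta_k\|R_k\|_F. \tag{2.1}$$

It then sets $S_k=\widetilde X_{k+1}-X_k$ and $X_{k+1}=X_k+\lambda_kS_k$ with $\lambda_k\in(0,1]$. Thus $X_k\succeq0$ for all $k$, and

$$A_k^TS_k+S_kA_k=L_{k+1}-R_k, \tag{2.2}$$

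$$\mathcal R(X_k+\lambda S_k)=(1-\lambda)R_k+\lambda L_{k+1}-\lambda^2S_kBB^TS_k. \tag{2.3}$$

If $R_k=0$, the method stops at $X_*$, which we count as convergence.

The method *without line search* takes $\lambda_k=1$. The *Armijo rule*, with parameters $\alpha\in(0,1-\bar\eta)$ and $\beta\in(0,1)$, takes the largest $\lambda_k\in\{1,\beta,\beta^2,\dots\}$ for which

$$\|R_{k+1}\|_F\le(1-\alpha\lambda_k)\|R_k\|_F. \tag{2.4}$$

If $\lambda_k<1$, the step size $\lambda_k/\beta$ was rejected. As in [2, Sec. 3.2.1], equation (2.3) then gives

$$\lambda_k\|S_kB\|_F^2>\beta(1-\alpha-\bar\eta)\|R_k\|_F. \tag{2.5}$$

### 2.3 ADI Method

The low-rank ADI method [13] starts from zero in every Newton step. It uses shifts $q_1,\dots,q_\nu$ with negative real parts, closed under conjugation, for which the matrices $A_k+q_jI$ are invertible. It returns $\widetilde X_{k+1}\succeq0$ with residual

$$L_{k+1}=T^TG_kG_k^TT\succeq0,\qquad T=\prod_{j=1}^\nu(A_k-\bar q_jI)(A_k+q_jI)^{-1}; \tag{2.6}$$

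see [4] and [2, Sec. 4]. A single real shift $-s$ gives

$$\widetilde X_{k+1}=2s\,(sI-A_k)^{-T}G_kG_k^T(sI-A_k)^{-1}. \tag{2.7}$$

At least one shift is applied, conjugate pairs are processed together, and the iteration stops as soon as (2.1) holds.

For stable $A_k$, the *spectral shifts* are the eigenvalues of $A_k$ in order of decreasing modulus, with ties broken arbitrarily. By the Cayley–Hamilton theorem, at most $n$ of them are needed to reach any tolerance.

We say that step $k$ *breaks down* if no finite set of shifts achieves (2.1). This can happen only if $A_k$ is not stable. The recovery measures of [2, Sec. 5.4], such as restarting with exact solves, are not part of the iteration studied here.

## 3 Convergence with Line Search

The step size bound in [2, Rem. 11] requires uniform stability of the $A_k$. The next theorem shows that no uniformity has to be assumed. It applies to any inner solver that returns positive semi-definite matrices.

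**Theorem 3** *For an infinite sequence generated as in Section 2.2 with the Armijo rule, the following are equivalent:*

*(a) $X_k\to X_*$;*

*(b) $\inf_k\lambda_k>0$;*

*(c) $A_k$ is stable for infinitely many $k$.*

**Proof.** The norms $\|R_k\|_F$ decrease, so $\{X_k\}$ is bounded by Lemma 2.

If (a) holds, then $A_k$ tends to a stable matrix. This gives (c) and, by (2.2), $\|S_k\|_F=O(\|R_k\|_F)$. Since $R_k\to0$, inequality (2.5) is impossible for large $k$. Hence $\lambda_k=1$ eventually, and (b) holds.

If $\sum_k\lambda_k=\infty$, then (2.4) gives $R_k\to0$, and Lemma 2 gives (a). In particular, (b) implies (a).

Suppose now that (c) holds and (a) fails. Then $\sum_k\lambda_k<\infty$, and $\|R_k\|_F$ is bounded away from zero. By (2.5), $\|S_k\|_F\to\infty$, and therefore $\operatorname{tr}\widetilde X_{k+1}\to\infty$. The sums

$$\sum_{j<m}\lambda_j\widetilde X_{j+1}=X_m-X_0+\sum_{j<m}\lambda_jX_j$$

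are bounded and have positive semi-definite terms. They therefore converge, and so does $X_m$. Put

$$A_\infty=\lim_k A_k,\qquad N_k=\sum_{j\ge k}\lambda_j\widetilde X_{j+1},\qquad t_k=\operatorname{tr}N_k .$$

Then $0<t_k\to0$ and $\sum_{j\ge k}\lambda_j=o(t_k)$. Consequently,

$$A_k=A_\infty+BB^TN_k+o(t_k). \tag{3.1}$$

By (2.1), the matrices $A_j^T\widetilde X_{j+1}+\widetilde X_{j+1}A_j$ are bounded. Hence $A_\infty^T\widetilde X_{j+1}+\widetilde X_{j+1}A_\infty=o(\operatorname{tr}\widetilde X_{j+1})$. Multiplying by $\lambda_j$ and summing gives $A_\infty^TN_k+N_kA_\infty=o(t_k)$.

Pass to a subsequence on which $A_k$ is stable and $N_k/t_k\to N$. Then

$$N\succeq0,\qquad \operatorname{tr}N=1,\qquad A_\infty^TN+NA_\infty=0,$$

and the spectrum of $A_\infty$ lies in the closed left half-plane. Let $P$ be the spectral projector of $A_\infty$ for its eigenvalues on the imaginary axis. The form $x^TNx$ is constant along solutions of $\dot x=A_\infty x$, so it vanishes on the stable subspace. Thus $NP=N$. Moreover, $NB\ne0$. Otherwise $F^TN+NF=0$ would hold for a stable matrix $F=A-BK^T$, which forces $N=0$.

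Fix a contour that encloses exactly the eigenvalues of $A_\infty$ on the imaginary axis. For $M$ near $A_\infty$, the sum of the enclosed eigenvalues of $M$ is

$$\tau(M)=\frac1{2\pi i}\oint z\operatorname{tr}(zI-M)^{-1}\,dz .$$

This function is analytic, and integration by parts shows that its derivative at $A_\infty$ is $E\mapsto\operatorname{tr}(PE)$; cf. [10, Ch. II]. Along the subsequence, (3.1) yields

$$\operatorname{Re}\tau(A_k)=t_k\operatorname{tr}(PBB^TN)+o(t_k)=t_k\operatorname{tr}(B^TNB)+o(t_k).$$

This is positive for large $k$, which contradicts the stability of $A_k$. □

The existence of positive semi-definite trial solutions in every step does not suffice for convergence. In the following example the line search stalls, a phenomenon known for general nonlinear systems from Powell [16]. The trial solutions are admissible in [2, Thm. 10], but they are not ADI iterates.

**Example 4** Let $\eta_k=\eta\in(0,1)$. Choose linearly independent unit vectors $w_1,w_2\in\mathbb R^2$ such that the matrices $P_i=w_iw_i^T$ satisfy $\|P_1-P_2\|_F\le\eta/73$. In particular, $\langle P_1,P_2\rangle\ge4/5$. Define the data by

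$$A^Tw_1=-\tfrac12w_1,\qquad A^Tw_2=w_2,\qquad B^Tw_1=0,\qquad B^Tw_2=1,\qquad C=w_2^T.$$

Assumption 1 holds. At $X=xP_1+(1-\delta)P_2$, the closed-loop eigenvalues are $-1/2$ and $\delta$, and $\mathcal R(X)=-xP_1+(2-\delta^2)P_2$. The trial solution

$$\widetilde X=\tilde xP_1+(1-\delta+s)P_2,\qquad \tilde x=2-\delta^2+2\delta s,$$

has Lyapunov residual $\tilde x(P_2-P_1)$.

Start at the stabilizing matrix with $\delta_0=-1$ and $x_0$ large, and take $s_0=-2$. Then (2.1) holds, the full step is accepted, and $x_1=5$, $\delta_1=1$, $\|R_1\|_F\le6$.

Suppose that $x_k\ge5$ and $0<\delta_k\le1$, and take $s_k=72/\delta_k$. We have $\langle R_k,P_2\rangle\le-2$, so $2\le\|R_k\|_F\le6$. Since $\tilde x\in[145,146]$, condition (2.1) holds and $x_{k+1}\ge5$. The Armijo rule implies $\langle R_k,R_{k+1}-R_k\rangle\le0$, and (2.3) turns this into

$$2\lambda_ks_k^2\le\langle R_k,R_k-L_{k+1}\rangle\le72 .$$

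Hence $\delta_{k+1}=\delta_k-\lambda_ks_k\in[\delta_k/2,\delta_k]$. By induction, $\|R_k\|_F\ge2$ for all $k\ge1$.

## 4 Divergence without Line Search

### 4.1 The Example

For $0<\omega\le1/4$, consider two uncoupled double integrators,

$$A=I_2\otimes\begin{bmatrix}0&\omega\\0&0\end{bmatrix},\qquad B=I_2\otimes\begin{bmatrix}0\\1/\omega\end{bmatrix},\qquad C=I_2\otimes\begin{bmatrix}1&0\end{bmatrix}. \tag{4.1}$$

This controllable and observable system describes a point mass in the plane; $\omega$ only fixes the unit of velocity. The initial matrix is

$$X_0=\operatorname{diag}\left(\begin{bmatrix}1&\omega\\ \omega&\omega^{-2}\end{bmatrix},\begin{bmatrix}1&\omega\\ \omega&\omega^2\end{bmatrix}\right)\succeq0. \tag{4.2}$$

**Theorem 5** *Apply the inexact Kleinman–Newton-ADI method to (4.1), (4.2).*

*(i) For all shifts and all step sizes in $(0,1]$, every iterate is stabilizing. With the Armijo rule and any shifts that achieve (2.1), $X_k\to X_*$.*

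*(ii) Let $\vartheta,\bar\eta\in(0,1)$, and let $\omega$ be sufficiently small, depending only on $\vartheta$ and $\bar\eta$. If*

$$\eta_0\ge\vartheta,\qquad \eta_{k+1}\ge\vartheta\,\eta_k^{5/4},\qquad \eta_k\le\bar\eta\qquad(k\ge0), \tag{4.3}$$

*then the method with spectral shifts and without line search satisfies*

$$\|\mathcal R(X_{k+1})\|_F\ge\frac{1-\bar\eta}{16\,\eta_k}\qquad\text{for all }k\ge0. \tag{4.4}$$

**Remark 6** For $\vartheta=1/10$ and $\bar\eta=1/2$, a single equation and initial matrix cover $\eta_k=2^{-(5/4)^k}$ and the superlinear rule $1/(k^3+1)$ of [2], counted from $k=1$. In both cases the residual tends to infinity. They also cover the quadratic rule $\eta_k=\min\{0.1,\,0.9\|R_k\|_F\}$ of [2], because by (4.4) this rule reproduces the run with $\eta_k=0.1$.

Here $G_k$ is square and invertible. The spectral shifts are therefore the Ritz values on the range of $G_k$, which are the initial projection shifts of [5], taken in a particular order.

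The mechanism is as follows. While one block dominates the residual, a single large shift meets the tolerance. Since ADI restarts from zero, this shift almost erases the feedback of the other block. When the tolerance finally requires that block to be solved, its Newton step is so large that the two blocks exchange roles.

### 4.2 ADI Steps on One Block

All iterates and residuals are block diagonal. Put $D=\operatorname{diag}(1,\omega)$ and write a block of $X_k$ as $D\begin{bmatrix}x&u\\u&v\end{bmatrix}D$. We call $g=(u,v)^T$ its *gains*. The corresponding blocks of $K_k$, $A_k$, and $R_k$ are

$$Dg,\qquad D^{-1}FD\ \text{ with }\ F=\begin{bmatrix}0&1\\-u&-v\end{bmatrix},\qquad D\begin{bmatrix}1-u^2&x-uv\\x-uv&2u-v^2\end{bmatrix}D. \tag{4.5}$$

The block is stabilizing if and only if $u,v>0$.

In this section, $T$ denotes the product in (2.6) formed with $F$. The block of the Lyapunov residual is then $D\widehat LD$, where $\widehat L=T^T(e_1e_1^T+gg^T)T$. The diagonal entries of (2.1) determine the gains $(u',v')$ of the trial solution:

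$$u'=\frac{1+u^2-\widehat L_{11}}{2u},\qquad v'=\frac{v^2+2u'-\widehat L_{22}}{2v}. \tag{4.6}$$

**Lemma 7** *If $u,v>0$, then for every nonempty set of shifts, $|T_{11}|<1$, $|T_{22}|\le1$, and $u',v'>0$.*

**Proof.** Equip $\mathbb C^2$ with the norm $\|z\|_u^2=u|z_1|^2+|z_2|^2$. In the associated inner product, $\operatorname{Re}\langle Fz,z\rangle_u=-v|z_2|^2$. Thus

$$\|(F-\bar qI)z\|_u^2-\|(F+qI)z\|_u^2=4\operatorname{Re}(q)\,v|z_2|^2\le0,$$

and every factor of $T$ is a contraction. The second component of $(F+qI)^{-1}e_1$ is nonzero, so $\|Te_1\|_u<\|e_1\|_u$. This proves the bounds on $T_{11}$ and $T_{22}$.

Since $g^T=-e_2^TF$ and $FT=TF$, we have $g^TTe_1=-e_2^TTFe_1=uT_{22}$. Hence

$$\widehat L_{11}=T_{11}^2+u^2T_{22}^2<1+u^2,$$

and $u'>0$ by (4.6). The trial solution is positive semi-definite, so $v'>0$ as well. □

The gains of (4.2) are $(1,\omega^{-4})$ and $(1,1)$, and convex combinations preserve positivity. Therefore Lemma 7 and Theorem 3 prove Theorem 5(i).

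**Lemma 8** *Apply the single shift $-s<0$ to a block with gains $u,v>0$.*

*(i) With $\phi=(u+sv)/s^2$,*

$$\frac{2}{s^2(1+\phi)^2}\le u'\le\frac2{s^2}+2u\phi,\qquad v'\le\frac2{s^3}+2s\phi^2, \tag{4.7}$$

$$1-4\phi\le\|D\widehat LD\|_F\le1+u^2+(v+2u/s)^2+4/s^2. \tag{4.8}$$

*(ii) Suppose that $v\ge2$ and $u\le2\omega^2v$. Then $F$ has real eigenvalues. If $-s$ is the one of larger modulus and $-\delta$ is the other, then $\delta\le4\omega^2$ and*

$$\frac v2\le v'\le\frac v2+1,\qquad u'\ge\frac1{v^2},\qquad \frac{u'}{v'}\le\frac uv+\frac4{v^3},\qquad \|D\widehat LD\|_F=\frac{(1+\delta^4)(s^2+\omega^2)}{v^2}. \tag{4.9}$$

**Proof.** Let $\chi=s^2+sv+u=s^2(1+\phi)$. Then

$$e_1^T(sI-F)^{-1}=(s+v,\ 1)/\chi,\qquad g^T(sI-F)^{-1}=(su,\ u+sv)/\chi .$$

By (2.7),

$$u'=\frac{2s\,[\,s+v+su(u+sv)\,]}{\chi^2},\qquad v'=\frac{2s\,[\,1+(u+sv)^2\,]}{\chi^2}. \tag{4.10}$$

Since $v/s\le\phi$, this gives (4.7). From $T=I-2s(sI-F)^{-1}$ we obtain

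$$e_1^TT=\Big(\frac{2u}\chi-1,\ -\frac{2s}\chi\Big),\qquad g^TT=\Big(u-\frac{2s^2u}\chi,\ v-\frac{2s(u+sv)}\chi\Big). \tag{4.11}$$

The norm of $D\widehat LD$ lies between $T_{11}^2$ and $\operatorname{tr}\widehat L$, which gives (4.8).

In (ii), $v^2>4u$, $v=s+\delta$, $u=s\delta$, and $s\ge v/2$. Thus $\delta\le2u/v\le4\omega^2$ and $\chi=2sv$. Equation (4.10) becomes

$$u'=\frac{s+v}{2sv^2}+\frac u2\Big(1-\frac{\delta^2}{v^2}\Big),\qquad v'=\frac1{2sv^2}+\frac{v+\delta}2\Big(1-\frac{\delta^2}{v^2}\Big).$$

The inequalities in (4.9) follow, since $(1+t)(1-t^2)\ge1$ for $0\le t\le1/2$. Finally, $T=-(1,-\delta)^T(s,1)/v$ and $g^T(1,-\delta)^T=-\delta^2$, which gives the residual norm. □

### 4.3 Proof of Divergence

Assume the hypotheses of Theorem 5(ii). In this subsection, $O$, $o$, and $\asymp$ refer to $\omega\to0$. They are uniform in the iteration index, the gains, and the forcing sequence. Define

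$$\sigma_k=\frac1{\omega\sqrt{\eta_k}}\ge\frac1\omega .$$

For $\omega\le\vartheta^2$, condition (4.3) implies

$$\sigma_0^3\le\omega^{-4},\qquad \sigma_{k+1}\le\sigma_k^{5/4}. \tag{4.12}$$

We call $k$ a *peak* if the blocks of $X_k$ can be labeled *fast*, with gains $(U,V)$, and *slow*, with gains $(u,v)$, in such a way that

$$V\ge\sigma_k^3,\qquad U\le\omega^2V,\qquad u,v\le V^{1/2}. \tag{4.13}$$

By (4.12), the index $0$ is a peak. Theorem 5(ii) therefore follows from the next lemma.

**Lemma 9** *For sufficiently small $\omega$, every peak $k_0$ is followed by a peak $k_1>k_0$ such that (4.4) holds for $k_0\le k<k_1$.*

**Proof.** Renumber so that $k_0=0$. Call a Newton step *short* if its ADI iteration stops after the first shift.

*Step 1: A sequence of short steps.* Disregard the tolerance for the moment. In step $j$, apply only the shift $-s_j$, the eigenvalue of larger modulus of the fast block. Continue up to the first index $J$ with $V_J<\omega^{-3/4}$.

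By induction with Lemma 8(ii), $V_j$ decreases geometrically, and for $j\le J$,

$$V_j\ge\tfrac12\omega^{-3/4},\qquad \frac{U_j}{V_j}\le\omega^2+4\sum_{i<j}V_i^{-3}=\omega^2+O(\omega^{9/4})\le2\omega^2 .$$

In particular, $s_j=(1+o(1))V_j$, and $V_{j+1}=(\frac12+o(1))V_j$ for $j<J$. Since $V_0\ge\omega^{-3}$, we have $3<J<\infty$.

For the slow block, let $\phi_j=(u_j+s_jv_j)/s_j^2$. Then (4.7) and $u_j\le s_j^2\phi_j$ give

$$\phi_{j+1}\le13\,(s_j^{-4}+\phi_j^2).$$

Starting from $\phi_0=O(V_0^{-1/2})$, we find $\phi_1=O(V_0^{-1})$, $\phi_2=O(V_0^{-2})$, and $\phi_3\le s_3^{-2}$. The same recursion preserves the inequality $\phi_j\le s_j^{-2}$. Inserting these bounds into (4.7) gives $u_1,v_1=O(1)$, then $u_2,v_2=o(1)$, and

$$u_j\asymp V_j^{-2},\qquad v_j=O(V_j^{-3})\qquad(3\le j\le J). \tag{4.14}$$

The eigenvalues of the slow block have modulus at most $\max\{v_j,\sqrt{u_j}\}<s_j$. Hence $-s_j$ is indeed the first spectral shift for all $j\le J$.

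Let $\ell_j$ be the norm of the whole Lyapunov residual after this shift. By (4.8) and (4.9),

$$\ell_0=O(V_0),\qquad \ell_1=O(1),\qquad \ell_j=\sqrt2+o(1)\quad(2\le j\le J). \tag{4.15}$$

*Step 2: The first step that is not short.* The actual iteration follows this sequence as long as its steps are short. By (4.5),

$$\|R_j\|_F\ge\omega^2(V_j^2-2U_j)\ge\tfrac12\omega^2V_j^2,\qquad\text{so}\qquad \eta_j\|R_j\|_F\ge\frac{V_j^2}{2\sigma_j^2}. \tag{4.16}$$

We have $\sigma_0\le V_0^{1/3}$ and $\sigma_1,\sigma_2\le V_0^{25/48}$. Comparing (4.16) with (4.15) shows that steps $0$, $1$, and $2$ are short.

Let $3\le j\le J$, and suppose that all earlier steps are short. Equation (2.3) with $\lambda=1$ gives

$$\|R_j\|_F\le\ell_{j-1}+\|K_j-K_{j-1}\|_F^2\le\sqrt2+o(1)+2\omega^2V_j^2 .$$

If step $j$ is short as well, then

$$\sqrt2+o(1)=\ell_j\le\eta_j\|R_j\|_F\le\bar\eta\,(\sqrt2+o(1))+2V_j^2/\sigma_j^2 .$$

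For small $\omega$, this implies

$$V_j\ge\kappa\sigma_j,\qquad \kappa=\sqrt{(1-\bar\eta)/2}. \tag{4.17}$$

Inequality (4.17) also holds for $j\le2$, by the bounds on $\sigma_0,\sigma_1,\sigma_2$. It fails for $j=J$, because $V_J<\omega^{-3/4}$ and $\sigma_J\ge1/\omega$. There is therefore a first step $m$ that is not short, and $3\le m\le J$. For $j<m$,

$$\|R_{j+1}\|_F\ge\tfrac12\omega^2(V_j/2)^2\ge\frac{\kappa^2}{8\eta_j},$$

which is (4.4).

*Step 3: Step $m$ solves the slow block exactly.* Drop the index $m$ from the gains, and let $-s$ and $-\delta$ be the eigenvalues of the fast block. The tolerance is smaller than $\ell_m<2$. By (4.14), $v^2<4u$, so the slow block has a conjugate pair of eigenvalues of modulus $\sqrt u$. We claim that this pair is used as shifts.

This is clear if the pair comes directly after $-s$. Otherwise the second shift is $-\delta$, and $\delta\ge\sqrt u\ge v/2$. Let $T^{(s)}$ and $T^{(\delta)}$ be the two resulting factors for the slow block. By (4.11) and Lemma 7,

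$$|T^{(s)}_{11}|=1-o(1),\qquad |T^{(s)}_{12}|\le\frac2s,\qquad |T^{(\delta)}_{12}|=\frac{2\delta}{\delta^2+\delta v+u}\ge\frac1{2\delta},\qquad |T^{(\delta)}_{22}|\le1 .$$

Their product satisfies $|T_{12}|\ge1/(3\delta)\ge1/(12\omega^2)$. After two shifts, the Lyapunov residual thus has a diagonal entry of size at least $\omega^2T_{12}^2>2$. The ADI iteration must continue with the conjugate pair, which proves the claim. Hence $\widehat L=0$ on the slow block.

*Step 4: The blocks exchange roles.* By (4.6) and (4.14), the new gains of the slow block satisfy

$$v'\ge\frac{u'}v\ge\frac1{2uv}\ge cV^5,\qquad \frac{u'}{v'}\le v=O(\omega^{9/4})\le\omega^2,$$

with an absolute constant $c>0$. For the fast block, (4.9) gives $1/(4V^2)\le U\le V$. Since $\widehat L\succeq0$, equation (4.6) yields

$$U'\le\frac{1+U^2}{2U}=O(V^2),\qquad V'\le\frac V2+\frac{U'}V=O(V).$$

Thus $U',V'\le(v')^{1/2}$. Finally, $V\ge\kappa\sigma_{m-1}/2$ by (4.17). Since $75/16<5$, it follows from (4.12) that

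$$\max\{\sigma_m,\sigma_{m+1}^3\}\le\sigma_{m-1}^{75/16}\le(2V/\kappa)^{75/16}\le v' .$$

Therefore $m+1$ is a peak, with the labels exchanged. As in (4.16), $\|R_{m+1}\|_F\ge\frac12\omega^2(v')^2\ge1/(2\eta_m)$, so (4.4) also holds for $k=m$. □

## 5 Admissible Forcing Parameters

The experiments in [2, Sec. 6] use a stable system and vary the weight of its output. We now quantify the influence of this weight. Let $\mathcal P(\gamma)$ be the class of all problems, of any dimensions, such that for some $\mu>0$,

$$A+A^T\preceq-2\mu I,\qquad \|B\|_F\|C\|_F\le\gamma\mu .$$

### 5.1 Sufficient Conditions

**Theorem 10** *Let $(A,B,C)\in\mathcal P(\gamma)$ and $X_0=0$. Let the trial solutions be ADI iterates, with any shifts that achieve (2.1). Assume that*

*(i) the Armijo rule is used and $\bar\eta<\gamma^{-2}$, or*

*(ii) no line search is used and $\bar\eta\le\frac16(2+\gamma^2)^{-2}$.*

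*Then every $A_k$ is stable, and $X_k\to X_*$.*

**Proof.** The substitution $(A,B,C)\mapsto(tA,\,a\sqrt t\,B,\,\sqrt t\,C/a)$ with $a,t>0$ only rescales iterates, residuals, and shifts. We may therefore assume $\mu=1$, $\|B\|_F\le1$, and $\|C\|_F\le\gamma$.

Put $Y_k=X_k+I\succ0$ and $\mathcal L_k(Z)=-A_k^TZ-ZA_k$. Expanding $\mathcal R(-I)$ about $X_k$ gives

$$\mathcal L_k(Y_k)=\mathcal R(-I)-R_k+Y_kBB^TY_k\succeq I+C^TC-R_k. \tag{5.1}$$

By Lyapunov's theorem, $A_k$ is stable whenever $R_k\prec I+C^TC$.

(i) We have $\|R_k\|_F\le\|R_0\|_F\le\gamma^2$, and hence $L_{k+1}\prec I$. Starting from $R_0=C^TC$, induction with (2.3) shows $R_k\prec I+C^TC$. Theorem 3 gives convergence.

(ii) Write $d_k=\|L_k\|_F$ and $y=1+\gamma^2/2$. We show by induction on $m\ge0$ that $\sum_{k=1}^md_k\le1/2$. Assume this for some $m$. For $1\le k\le m$, equation (2.3) gives $R_k\preceq d_kI$. Thus $A_0,\dots,A_m$ are stable.

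We next compare successive iterates, as in [15, Lem. 7]. By (2.2), $L_{k+1}\succeq0$, and (5.1),

$$\mathcal L_k(S_k)=R_k-L_{k+1}\preceq d_kI\preceq\frac{d_k}{1-d_k}\mathcal L_k(Y_k)\qquad(1\le k\le m).$$

Since $\mathcal L_k^{-1}$ preserves order, $(1-d_k)Y_{k+1}\preceq Y_k$. Also, $L_1\succeq0$ implies $X_1\preceq\mathcal L_0^{-1}(C^TC)\preceq\frac12\gamma^2I$. With $\pi_k=\prod_{j=1}^{k-1}(1-d_j)\ge1/2$ and $Z_k=\pi_kY_k$, we obtain

$$0\preceq Z_{k+1}\preceq Z_k\preceq yI,\qquad \pi_{k+1}S_k=d_kZ_k-(Z_k-Z_{k+1}).$$

Consequently,

$$\sum_{k=1}^m\|S_kB\|_F^2\le8\sum_{k=1}^m\Big(d_k^2y^2+y\operatorname{tr}\big(B^T(Z_k-Z_{k+1})B\big)\Big)\le10y^2 .$$

We also have $\|S_0B\|_F\le y$ and $\|R_k\|_F\le d_k+\|S_{k-1}B\|_F^2$. Therefore

$$\sum_{k=0}^m\|R_k\|_F\le\gamma^2+\tfrac12+11y^2\le12y^2 .$$

Now (2.1) gives $\sum_{k=1}^{m+1}d_k\le12\bar\eta y^2\le1/2$, which completes the induction. The residual norms are summable, and Lemma 2 gives convergence. □

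### 5.2 Breakdown Examples

Both exponents in Theorem 10 are optimal, even for symmetric $A$ and constant forcing parameters.

**Theorem 11** *There are absolute constants $c_0,\eta_*>0$ with the following properties. Let $X_0=0$ and $\eta_k=\eta$, and use spectral shifts as long as $A_k$ is stable.*

*(i) For $0<\eta\le1/2$, there is a problem in $\mathcal P(c_0\eta^{-1/2})$ with $A=A^T$, $n=2$, and $p=r=1$ for which step $1$ breaks down. This holds both without line search and for the Armijo rule with $\alpha<1/2$.*

*(ii) For $0<\eta\le\eta_*$, there is a problem in $\mathcal P(c_0\eta^{-1/4})$ with $A=A^T$, $n=3$, and $p=r=2$ for which step $3$ of the method without line search breaks down.*

**Proof.** For small $\varepsilon>0$, consider the block

$$A^\varepsilon=\begin{bmatrix}-1&\varepsilon\\ \varepsilon&-1\end{bmatrix},\qquad B^\varepsilon=\begin{bmatrix}40\\-78/\varepsilon\end{bmatrix},\qquad C^\varepsilon=e_1^T. \tag{5.2}$$

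The change of variables $D=\operatorname{diag}(1,\varepsilon)$ gives

$$\widehat A=DA^\varepsilon D^{-1}=\begin{bmatrix}-1&1\\ \varepsilon^2&-1\end{bmatrix},\qquad \widehat B=DB^\varepsilon=\begin{bmatrix}40\\-78\end{bmatrix},\qquad \widehat C=e_1^T.$$

Feedbacks transform as $K=D\widehat K$ and residuals as $L=D\widehat LD$. In particular, $\|L\|_F\ge\widehat L_{11}$. The transformed data remain meaningful at $\varepsilon=0$.

At $\varepsilon=0$, one ADI step from $X_0=0$ with shift $-1$ yields, by (2.7),

$$\widehat K=\begin{bmatrix}1/2\\1/4\end{bmatrix},\qquad \widehat A-\widehat B\widehat K^T=\begin{bmatrix}-21&-9\\39&37/2\end{bmatrix}.$$

This closed-loop matrix has the eigenvalue $5$, with left eigenvector $w=(3,2)^T=8\widehat K-e_1$. Form $T$ in (2.6) with this matrix and arbitrary shifts. Since $|5-\bar q|\ge|5+q|$ for $\operatorname{Re}q<0$, we have $|w^TTe_1|\ge|w^Te_1|=3$. The Cauchy–Schwarz inequality gives

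$$9\le65\big((e_1^TTe_1)^2+(\widehat K^TTe_1)^2\big)=65\,\widehat L_{11}.$$

The bound $9/65>0.13$ depends only on $w$ and its coordinates in the basis $e_1,\widehat K$. These vary continuously with $(\varepsilon,\widehat K)$, and the simple eigenvalue stays positive. Hence there is an open neighborhood $\mathcal N$ of $(0,(1/2,1/4)^T)$ such that

$$(\varepsilon,\widehat K)\in\mathcal N\quad\Longrightarrow\quad\|L\|_F\ge0.13\ \text{ for all shifts in the next Newton step}. \tag{5.3}$$

(i) Use (5.2) with $\varepsilon=\varepsilon_0\sqrt\eta$, where $\varepsilon_0$ is a small absolute constant. This problem belongs to $\mathcal P(c_0\eta^{-1/2})$ for a suitable $c_0$.

The first shift is $-1-\varepsilon$. It leaves a residual of norm $\varepsilon^2/2\le\eta=\eta\|R_0\|_F$, so the ADI iteration stops. The trial feedback is $\widehat K=(1/2,1/4)^T+O(\varepsilon)$, and (2.3) gives $\|\mathcal R(\widetilde X_1)\|_F=1/4+O(\varepsilon)$. The full step is accepted. The next tolerance is at most $1/8+O(\varepsilon)<0.13$, so step $1$ breaks down by (5.3).

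(ii) Fix a sufficiently small $\varepsilon$ and take

$$A=\operatorname{diag}(A^\varepsilon,-1),\qquad B=\operatorname{diag}(B^\varepsilon,1),\qquad C=\operatorname{diag}(C^\varepsilon,h),\qquad h=(8/\eta)^{1/4}.$$

This problem belongs to $\mathcal P(c_0\eta^{-1/4})$ for a suitable $c_0$. The iterates are block diagonal. Denote their scalar block by $x_k$, and let $\eta\to0$.

In step $0$, the tolerance $\eta\sqrt{1+h^4}$ tends to zero. The shifts are $-1-\varepsilon$, $-1$, and $-1+\varepsilon$. After one or two of them, the residual of the first block is nonzero and independent of $\eta$. All three are therefore used, and the step is exact. It gives $x_1=h^2/2$ and, in the first block,

$$\widehat K_1=\begin{bmatrix}1/2&1/4\\1/4&1/4\end{bmatrix}\widehat B+O(\varepsilon)=\begin{bmatrix}1/2\\-19/2\end{bmatrix}+O(\varepsilon).$$

In steps $1$ and $2$, the first block remains bounded, as the next two paragraphs confirm. The first shift is therefore $-1-x_k\to-\infty$. Its factor in (2.6) tends to $-I$ on the first block. It solves the scalar equation exactly, so $x_{k+1}=(h^2+x_k^2)/(2+2x_k)$. Hence

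$$x_k=(1+o(1))\,2^{-k}h^2,\qquad \eta\|R_k\|_F\to8\cdot4^{-k}\qquad(k=1,2,3).$$

In step $1$, the tolerance tends to $2$, and the residual norm after the first shift tends to $5/4+O(\varepsilon)$. The ADI iteration stops, and the first block of $X_2$ tends to zero by (2.7).

In step $2$, the tolerance tends to $1/2$, and the residual norm after the first shift tends to $1$. A second shift is needed, and it tends to $-1-\varepsilon$. The residual norm then tends to $\varepsilon^2/2$, so the ADI iteration stops. The first block of $X_3$ thus tends to the one-shift trial solution from (i), for which $(\varepsilon,\widehat K)\in\mathcal N$.

In step $3$, the tolerance tends to $1/8<0.13$. By (5.3), this step breaks down for all sufficiently small $\eta$. □

Call $\bar\eta$ *safe* for $\mathcal P(\gamma)$ if the method with $X_0=0$ and spectral shifts has only stabilizing iterates and converges, for every problem in $\mathcal P(\gamma)$ and all forcing parameters in $(0,\bar\eta]$. Theorem 10, together with Theorem 11 for $\eta=(c_0/\gamma)^2$ and $\eta=(c_0/\gamma)^4$, gives the following result.

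**Corollary 12** *As $\gamma\to\infty$, the supremum of the safe forcing parameters for $\mathcal P(\gamma)$ is $\Theta(\gamma^{-2})$ for the Armijo rule with $\alpha<1/2$, and $\Theta(\gamma^{-4})$ without line search.*

## 6 Conclusions

In the inexact low-rank Kleinman–Newton method, the line search can decide whether the iteration converges. With the Armijo rule, convergence follows as soon as infinitely many iterates are stabilizing. Without it, the residual can tend to infinity although all iterates are stabilizing and the forcing parameters decay doubly exponentially. The line search does not prevent a loss of stability, however. For strictly dissipative problems started at zero, it improves the safe forcing parameter from order $\gamma^{-4}$ to exactly order $\gamma^{-2}$.

Our divergence example uses spectral shifts and a matrix $A$ with eigenvalues at zero, and we do not claim divergence for every shift strategy. The example for the exponent $4$ has two inputs and two outputs. Whether this exponent is also attained with a single input is not settled here.
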